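# The Exact Price of an Unknown Budget in Stationary Online Procurement Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the budgeted online pricing model of Liu et al. (2025) when the policy is not told its budget. Sellers' costs lie in $[c,1]$ with $0<c<1$, their values lie in $[1,\rho]$, and $\Delta=\rho/c$. To isolate the effect of the unknown budget, we study markets that are i.i.d. over a known horizon, and we let the buyer skip sellers. Against the best online policy that knows the budget and the distribution, we show that the optimal asymptotic ratio is exactly

$$R(\Delta)=1+\max_{k\in\{1,2,\dots\}}\left(\frac1k+\frac1{\Delta^{1/k}-1}\right)^{-1}.$$

This equals $2-1/\Delta$ for $\Delta\le 3+2\sqrt2$ and grows as $\ln\Delta/\ln\ln\Delta$. The lower bound holds against a single fixed price, even for randomized policies that see all future costs and values. For the upper bound, we give a semi-bandit policy. On any finite price set and for any $\alpha<1/R(\Delta)$, its $\alpha$-regret is bounded independently of the budget and the horizon. Against the offline optimum, the optimal ratio in these markets is $\Theta(\rho+L/\ln(2+L/\rho))$, where $L=\ln(1/c)$. Finally, for $\rho=1$ and every $c<1$, no policy meets the unknown-budget guarantee stated by Liu et al.

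## 1 Introduction

A platform that recruits crowd workers or buys advertising slots for a client posts prices to sellers whose costs it cannot see. It may know the deadline of the campaign without knowing how much the client will eventually spend. It then keeps buying until it is told to stop.

Liu et al. (2025) model such procurement with $n$ sellers and semi-bandit feedback. They propose the policy GAP for a known budget $B$ and Doubling-GAP for an unknown one. For both, they state sublinear $\alpha_0$-regret against the offline optimum, where

$$\alpha_0=\frac1{(2-c)\rho},\qquad c=c_{min},\qquad \rho=\frac{v_{max}}{v_{min}}.$$

In their Corollary 1, not knowing the budget costs only a factor $\ln B$ in the additive term. We show that the real cost is multiplicative, and we compute it for stationary markets.

**Our Challenges.** First, ignorance of the budget must be separated from ignorance of the future. On arbitrary sequences, online knapsack algorithms lose a logarithmic factor even when the capacity is known (Zhou, Chakrabarty, and Lukose 2008). We therefore study *stationary* markets, which are i.i.d. over a known horizon. Here the obstacle is time. A small budget calls for waiting for rare bargains, while a large budget calls for buying at full speed from the start.

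Second, an exact answer requires finding the worst supply curve. A market can have many price levels, and time spent at one level helps many budgets at once. We show by a convexity argument that the worst case consists of geometrically spaced levels with widely separated supplies.

### Main Contributions

Let $\alpha^*=1/R(\Delta)$. All of our positive results are for stationary markets with a known horizon.

1. **Exact ratio for a known market**: In the fluid relaxation, one price schedule earns an $\alpha^*$ fraction of the optimum for all budgets simultaneously (Theorem 1). For $\alpha>\alpha^*$, some market forces linear $\alpha$-regret against the best fixed price, even on a policy that knows everything except the budget (Theorem 2).
2. **Matching bound with semi-bandit feedback**: On any finite price set, a policy that may skip sellers attains every $\alpha<\alpha^*$ with regret independent of the budget and the horizon (Theorem 3). With continuous prices, $\alpha^*$ is the exact optimal factor when the market and the budget per slot are fixed and the horizon grows (Corollary 1).
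3. **Bounds against the offline optimum**: We determine the best factor for the benchmark of Liu et al. up to a universal constant (Theorem 4). It has the order of $\alpha_0$ exactly when $\ln(1/c)=O(\rho)$. With one seller and equal values, $\alpha_0$ is unattainable for every $c<1$ (Theorem 5). Hence their Corollary 1 does not hold as stated.

### Related Work

**Procurement with a Known Budget.** Posted prices for stochastic sellers were studied by Badanidiyuru, Kleinberg, and Singer (2012) and Singla and Krause (2013). Badanidiyuru, Kleinberg, and Slivkins (2018) approach the fluid optimum in the more general model of bandits with knapsacks. Constant-competitive posted prices are known for random arrival order (Charalampopoulos et al. 2025; Charalampopoulos, Fotakis, and Tolias 2026). Immorlica et al. (2019) obtain logarithmic ratios for adversarial inputs. All these algorithms take the budget as input.

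**Unknown Budgets.** Udwani (2024) studies Adwords with unknown budgets and adversarial arrivals. He shows that deterministic algorithms cannot beat $1/2$, and gives a randomized $0.522$-competitive algorithm for small bids. Megow and Mestre (2013) and Disser et al. (2017) study packing a knapsack of unknown capacity. There the algorithm chooses the order of the items, so sorting by density is nearly optimal when items are small.

**Comparison with Existing Works.** In our problem the loss persists with arbitrarily small items and a known distribution. Closest in spirit is the work of Balseiro, Kroer, and Kumar (2023) on the opposite uncertainty. They show that stochastic allocation with a known budget and an unknown horizon has no constant ratio. We are not aware of an earlier tight ratio for an unknown budget and a known horizon.

Several of our tools are borrowed. The fluid benchmark is that of Badanidiyuru, Kleinberg, and Slivkins (2018). Marginal costs along a concave envelope are standard in Bayesian procurement (Balkanski and Hartline 2016), as is exploring before committing in dynamic pricing (Besbes and Zeevi 2009). The distribution in Theorem 5 adapts the hard distribution of Anari, Goel, and Nikzad (2014).

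## 2 Preliminaries

**Pricing with Semi-bandit Feedback.** There are $n$ sellers and $T$ slots. In slot $t$, seller $i$ has an item of cost $c_t^i\in[c,1]$ and value $v_t^i\in[1,\rho]$. The buyer offers $e_t^i\in\{0\}\cup[c,1]$. If $c_t^i\le e_t^i$, the buyer pays $e_t^i$, and receives and observes $v_t^i$. Otherwise it observes only the rejection.

The offer $0$ skips the seller. Liu et al. do not include this option, and the comparators in Theorems 2 and 5 do not need it.

In a *stationary market*, the vectors $(c_t^i,v_t^i)_{i\le n}$ are i.i.d. over $t$, with arbitrary correlation inside a slot. Policies know $n,T,c,\rho$.

**Unknown Budget.** A *budget-oblivious* policy is a possibly randomized rule that defines a run of $T$ slots without reference to $B$. As in GAP, the budget cuts this run just before the first slot whose offers sum to more than the remaining money. Let $\sigma(B)$ be the number of completed slots, and let $G(B)$ be their expected reward.

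The function $\sigma$ is nondecreasing. The total payment is at most $B$, and it exceeds $B-n$ if the run is cut. Each unit of payment buys between $1$ and $\Delta$ units of reward.

**Benchmarks.** Let $m(e)$ and $g(e)$ be the expected payment and reward of a price vector $e$ in one slot. For an online policy, whether slot $t$ is completed is decided before its items are drawn. Thus

$$G(B)=\mathbb E\sum_{t\le\sigma(B)}g(e_t),\qquad \mathbb E\sum_{t\le\sigma(B)}m(e_t)\le B.\tag{1}$$

For a price set $A\subseteq[c,1]$, the *fluid optimum* is

$$V_A(B)=\sup\Big\{\sum_e x_eg(e):\ \sum_e x_e\le T,\ \sum_e x_em(e)\le B\Big\},\tag{2}$$

where $x\ge0$ is finitely supported on $(A\cup\{0\})^n$. Write $V=V_{[c,1]}$.

By (1), the expected payment and reward per slot of an online policy lie in the convex hull of the pairs $(m(e),g(e))$. So $V_A(B)$ bounds the reward of every online policy with prices in $A$, even one that knows $B$ and the distribution. Also, $V_A$ is nondecreasing and concave with $0\le V_A(B)\le\Delta B$, so it is $\Delta$-Lipschitz.

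Let $\mathrm{FIX}(B)$ be the largest expected reward of a fixed price vector. Let $\mathrm{OPT}(B)$ be the expected offline optimum, which sees all items and pays only their costs. Then $\mathrm{FIX}\le\min\{V,\mathrm{OPT}\}$. The *$\alpha$-regret* against a benchmark $U$ is $\alpha U(B)-G(B)$.

**The Ratio.** Let $R_k$ be the $k$-th candidate in the definition of $R(\Delta)$. Since $R_1>1$ and $R_k\to1$, the maximum is attained. With $r=\Delta^{1/k}$, rearranging gives

$$\alpha\le\frac1{R_k}\iff \alpha+k\,\frac{\alpha r-1}{r-1}\le1,\tag{3}$$

and equality on one side is equivalent to equality on the other.

## 3 Best Budget-Oblivious Schedule for a Known Market

We first treat the fluid problem with known rates. Let $\mathcal E$ be a finite set of actions with $g(e)>0$ and $1/\Delta\le m(e)/g(e)\le1$. Let $V_{\mathcal E}$ be the optimum (2) over these actions.

A *schedule* is a list of blocks. A block plays one action $e$ for a real duration $x$, paying $x\,m(e)$ and earning $x\,g(e)$. A prefix of a schedule may end inside a block.

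**Theorem 1.** *There is a schedule of duration at most $T$ such that, for every $B$, some prefix pays at most $B$ and earns at least $\alpha^*V_{\mathcal E}(B)$. It has at most $2s$ blocks, where $s$ is the number of increasing linear pieces of $V_{\mathcal E}$.*

*Proof.* Write $\alpha=\alpha^*$.

*Step 1: the schedule.* The function $V_{\mathcal E}$ is concave and piecewise linear. Its breakpoints are $T(m_j,g_j)$ for $0\le j\le s$, where $(m_0,g_0)=(0,0)$ and each other pair gives the rates of an action. It is constant after the last breakpoint. For $j\ge1$, define the average and marginal costs

$$u_j=\frac{m_j}{g_j},\qquad \phi_j=\frac{m_j-m_{j-1}}{g_j-g_{j-1}}.$$

Both $g_j$ and $\phi_j$ increase strictly. Since $u_j$ is a weighted average of $\phi_1,\dots,\phi_j$, it also increases strictly, and $u_j\le\phi_j$.

Let $h$ interpolate the points $(u_j,1/g_j)$ linearly, with $h(z)=1/g_s$ for $z\ge u_s$. For every $z\ge u_1$, one unit of reward can be earned in time $h(z)$ at payment at most $z$. Indeed, if $z=\theta u_i+(1-\theta)u_{i+1}$ with $\theta\in[0,1]$, earn $\theta$ from action $i$ and then $1-\theta$ from action $i+1$. If $z\ge u_s$, use action $s$.

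Stage $j=1,\dots,s$ of the schedule earns $\alpha T(g_j-g_{j-1})$ in this way, with $z=\phi_j/\alpha$. The cheaper action comes first, so every prefix of the stage pays at most $\phi_j/\alpha$ per unit of reward. Hence, for every $w\le Tg_s$, the schedule reaches reward $\alpha w$ with no more money than $V_{\mathcal E}$ needs to reach $w$.

The duration of the schedule is $TJ$, where

$$J=\alpha\sum_{j=1}^s(g_j-g_{j-1})\,h(\phi_j/\alpha).\tag{4}$$

It remains to show that $J\le1$.

*Step 2: the worst supply curve.* Call a sequence $(u_j,g_j)_{j\le s}$ of positive pairs a *chain* if $u_j$, $g_j$ and $\phi_j$ all increase strictly, where $m_j=u_jg_j$. Define $h$ and $J$ for any chain as above.

On $[u_{j-1},u_j]$, the slope of $h$ is $-1/S_j$, where

$$S_j=\frac{g_{j-1}g_j(u_j-u_{j-1})}{g_j-g_{j-1}}=\phi_jg_j-m_j=\phi_jg_{j-1}-m_{j-1}>0.$$

It follows that

$$S_{j+1}-S_j=(\phi_{j+1}-\phi_j)g_j,\tag{5}$$

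so $h$ is convex.

For $r>1$, put $f(r)=(\alpha r-1)^+/(r-1)$. We claim that for every chain there are $k\ge0$ and $u_1=y_0<\dots<y_k\le u_s$ with

$$J\le\alpha+\sum_{i=1}^k f(y_i/y_{i-1}).\tag{6}$$

We use induction on $s$. If $s=1$, then $J=\alpha$.

For $s\ge2$, replace $g_1$ by a variable $x$, keeping $u_1$ and the other points fixed. Then

$$\phi_2(x)=\frac{m_2-u_1x}{g_2-x}$$

increases from $u_2$ to infinity on $[0,g_2)$. If $s\ge3$, let $\bar x$ solve $\phi_2(\bar x)=\phi_3$. If $s=2$, let $\bar x=g_2$. Every $x\in(0,\bar x)$ gives a chain, and the original $g_1$ lies in this interval.

The restriction of $h$ to $[u_2,\infty)$ does not depend on $x$. We examine the terms of (4) as functions of $x$.

- The first term is affine and tends to $f(u_2/u_1)$ as $x\to0$. If $u_1/\alpha\ge u_2$, it is a constant times $x$, and $f(u_2/u_1)=0$. Otherwise it equals $\alpha(\theta+(1-\theta)x/g_2)$ with $\theta=(u_2-u_1/\alpha)/(u_2-u_1)$, and $\alpha\theta=f(u_2/u_1)$.
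- The second term is convex. On $[u_2,\infty)$, write $h(z)=\max_l(a_l+b_lz)$. The term then equals $\max_l\{\alpha a_l(g_2-x)+b_l(m_2-u_1x)\}$.
- The other terms are constant.

Thus $J$ is convex in $x$, and it is at most the larger of its two endpoint limits.

As $x\to0$, the limit is $f(u_2/u_1)$ plus the value of $J$ for the chain with its first point deleted. The induction hypothesis bounds this limit as in (6).

As $x\to\bar x$ with $s=2$, the first term tends to $\alpha$ and the second tends to $0$, so the limit is $\alpha$.

At $x=\bar x$ with $s\ge3$, we have $\phi_2=\phi_3$. By (5), $h$ has no kink at $u_2$, and the second and third terms of (4) merge. The limit is therefore the value of $J$ for the shorter chain $(u_1,\bar x),(u_3,g_3),\dots,(u_s,g_s)$. The induction hypothesis applies again, which proves (6).

*Step 3: equal spacing.* The ratios in (6) have product at most $u_s/u_1\le\Delta$. Discard those at which $f$ vanishes. If none remain, then $J\le\alpha<1$. Otherwise, suppose $k$ remain. The function

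$$t\mapsto\frac{\alpha e^t-1}{e^t-1}=\alpha-\frac{1-\alpha}{e^t-1}$$

is increasing and concave for $t>0$. With $r=\Delta^{1/k}$, Jensen's inequality and (3) give

$$J\le\alpha+k\,\frac{\alpha r-1}{r-1}\le1.\qquad\square$$

Next, we show that no larger factor is possible, even with randomization and foresight.

**Theorem 2.** *Fix $n\ge1$, $c<1$, $\rho\ge1$ and $\alpha\in(\alpha^*,1]$. There are a stationary market and positive constants $b_0,\dots,b_k$ such that, for all large $T$, every budget-oblivious policy satisfies*

$$\alpha\,\mathrm{FIX}(B)-G(B)\ge\frac{\alpha-\alpha^*}{2}\,B$$

*for some $B\in\{b_0T,\dots,b_kT\}$. This holds even if the policy sees all costs and values in advance.*

*Proof.* Let $k$ attain $R(\Delta)$, and put $r=\Delta^{1/k}$ and $\eta=(\alpha-\alpha^*)/10$. Each item independently has a type $j\in\{0,\dots,k\}$, with cost and value

$$p_j=c^{1-j/k},\qquad v_j=\rho^{1-j/k}.$$

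Its cost per unit of value is $u_j=r^j/\Delta$. Choose the type probabilities $\pi_j$ so that the rates $w_j=n\pi_jv_j$ satisfy $w_{j-1}=\eta w_j$. Set $b_j=w_ju_j$ and $B_j=b_jT$.

Offering $p_j$ to every seller earns at least $w_j$ per slot in expectation. Its expected payment per slot is $p_j\sum_{i\le j}w_i/v_i\le b_j/(1-\eta)$. By the law of large numbers,

$$\mathrm{FIX}(B_j)\ge(1-\eta-o(1))\,Tw_j.\tag{7}$$

Now fix a policy. Put $\sigma_j=\sigma(B_j)$, with $\sigma_{-1}=B_{-1}=0$, and let $\tau_j=\mathbb E[\sigma_j-\sigma_{j-1}]/T$. All budgets cut the same run, so $\sum_j\tau_j\le1$.

Let $N_j(t)$ be the total value of the type-$j$ items in the first $t$ slots. Doob's maximal inequality gives $\mathbb E\max_{t\le T}|N_j(t)-tw_j|=O(\sqrt T)$. We split the value bought by slot $\sigma_j$ into three parts.

- Types below $j$ contribute at most $T\sum_{i<j}w_i\le2\eta Tw_j$ in expectation.
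- Type $j$ contributes some amount $X_j\le B_{j-1}/u_j+N_j(\sigma_j)-N_j(\sigma_{j-1})$. Hence $\mathbb EX_j\le(\eta+\tau_j+o(1))Tw_j$.
- Types above $j$ contribute at most $(B_j-u_jX_j)/(ru_j)=(Tw_j-X_j)/r$. They contribute nothing when $j=k$.

These bounds do not require $\sigma_j$ to be a stopping time, and the $o(1)$ term is uniform over policies. Adding them gives

$$\frac{G(B_j)}{Tw_j}\le3\eta+o(1)+\begin{cases}\frac1r+\left(1-\frac1r\right)\tau_j,&j<k,\\ \tau_k,&j=k.\end{cases}$$

Define $\tau_j^*=(\alpha^*r-1)/(r-1)$ for $j<k$, and $\tau_k^*=\alpha^*$. By (3), these numbers sum to $1$. So some $j$ has $\tau_j\le\tau_j^*$, and for this $j$,

$$G(B_j)\le(\alpha^*+3\eta+o(1))\,Tw_j.$$

By (7), the regret is at least $(\alpha-\alpha^*-4\eta-o(1))Tw_j$. Since $Tw_j\ge B_j$, the theorem follows. $\square$

## 4 The Budget-Oblivious Pricing Bandit

We now learn the schedule from semi-bandit feedback. Exploration must take a small fraction of the horizon. Its cost must also be independent of $T$, because the unknown budget may be far smaller than $T$. We therefore cap the number of purchases at each price.

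### The Explore-then-Escalate Policy

**Algorithm 1: Explore-then-Escalate (ETE)**

Input: $n,T,c,\rho$, a set $A\subseteq[c,1]$ of $K$ prices, and $\epsilon\in(0,1)$.

1. Set $\delta=\epsilon/11$, $M=\lceil2nK\rho/\delta^3\rceil$ and $H=\lfloor\delta T/K\rfloor$.
2. Devote $H$ slots to each $p\in A$ in turn. In these slots, offer $p$ to each seller until that seller has accepted $M$ times, and skip the seller afterwards.
3. *Keep* the pair $(i,p)$ if seller $i$ accepted $p$ exactly $M$ times. If this took $Z$ offers and the mean observed value was $\bar v$, estimate its rates by $\hat m=pM/Z$ and $\hat g=\bar vM/Z$.
4. Let $\mathcal E$ consist of the nonzero price vectors built from kept pairs and skips. Estimate their rates by summing over sellers.
5. Compute the schedule of Theorem 1 for these estimates and horizon $(1-\delta)T$. Round each duration down and play the schedule. Skip all sellers in any remaining slots.

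Each estimate satisfies $\hat m/\hat g=p/\bar v\in[1/\Delta,1]$, so Theorem 1 applies. The estimated fluid optimum has at most $nK$ increasing pieces, because it is obtained by merging the pieces of the $n$ single-seller optima in order of slope. If $\mathcal E$ is empty, so is the schedule.

### Regret Analysis

**Upper Bound of Regret.** Below the threshold $\alpha^*$, the regret is a constant.

**Theorem 3.** *For every finite price set $A$, every stationary market, and all $B$ and $T$, ETE satisfies*

$$G(B)\ge(1-\epsilon)\,\alpha^*V_A(B)-O\!\left(n^2K^2\rho\Delta/\epsilon^4\right),$$

*where the implied constant is universal.*

*Proof.* Let $\lambda=(1+\delta)/(1-\delta)$ and $B'=B-n(KM+1)$. If $B'\le0$, the claim follows from $V_A(B)\le\Delta B$. Otherwise exploration is completed, since it pays at most $nKM$.

*Estimation.* Consider a pair with acceptance probability $q>0$ and mean accepted value $\mu\ge1$. Extend its observations by fresh independent samples, so that $Z$ and $\bar v$ are always defined. Then

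$$\mathbb EZ=M/q,\qquad \operatorname{Var}Z\le M/q^2,\qquad \mathbb E\bar v=\mu,\qquad\operatorname{Var}\bar v\le\rho\mu^2/M.$$

Apply Chebyshev's inequality and a union bound. With probability at least $1-\delta$, all such pairs satisfy $|Zq/M-1|\le\delta$ and $|\bar v/\mu-1|\le\delta$. Condition on any exploration outcome with this property.

The estimated rates of the kept pairs are then within a factor $\lambda$ of the true rates. A discarded pair with $q>0$ has $\delta T/K<H+1\le Z\le2M/q$. So every discarded pair has reward rate at most $2\rho MK/(\delta T)$.

*The estimated optimum.* Let $\hat V$ be the estimated fluid optimum for horizon $(1-\delta)T$. Take an optimal allocation for $V_A(B')$, replace discarded pairs by skips, and multiply all durations by $\lambda^{-3}\le1-\delta$. Its estimated payment is at most $B'/\lambda^2$. Therefore

$$\hat V(B'/\lambda^2)\ge\lambda^{-4}\big(V_A(B')-2n\rho MK/\delta\big).$$

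*Execution.* Take the prefix that Theorem 1 provides for budget $B'/\lambda^2$, and round each of its at most $2nK$ blocks down. The result is a prefix of the schedule that ETE plays. Let $P$ and $Y$ be its realized payment and reward in the uncut run. Then $\mathbb EP\le B'/\lambda$ and

$$\mathbb EY\ge\alpha^*\hat V(B'/\lambda^2)/\lambda-2n^2K\rho.$$

If the budget cuts this prefix, more than $B'$ has already been paid inside it. Thus the reward lost to the cut is at most $\Delta(P-B')^+$.

The slot payments are independent and lie in $[0,n]$, so $\operatorname{Var}P\le nB'$. Also $B'-\mathbb EP\ge\delta B'$. The inequality $(x-a)^+\le x^2/(4a)$ for $a>0$ now gives $\mathbb E(P-B')^+\le n/(4\delta)$.

Since $V_A$ is $\Delta$-Lipschitz, the conditional expected reward is at least $\lambda^{-5}\alpha^*V_A(B)-C$, where

$$C=\Delta n(KM+1)+\frac{2n\rho MK}{\delta}+2n^2K\rho+\frac{n\Delta}{4\delta}=O\!\left(\frac{n^2K^2\rho\Delta}{\epsilon^4}\right).$$

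Rewards are nonnegative and $(1-\delta)\lambda^{-5}\ge1-11\delta=1-\epsilon$. Removing the conditioning completes the proof. $\square$

If $B$ is known, the last step of ETE can instead play an optimal allocation for $\hat V(B'/\lambda^2)$, which needs at most two actions. The same proof then gives $1$ in place of $\alpha^*$. So the factor $R(\Delta)$ is due entirely to the unknown budget.

**The Exact Ratio.** We now allow continuous prices.

**Corollary 1.** *Fix $n\ge1$, $c<1$ and $\rho\ge1$. The largest $\alpha$ for which some budget-oblivious policy satisfies*

$$\liminf_{T\to\infty}\frac{G(bT)}{V(bT)}\ge\alpha$$

*for every stationary market and every $b>0$ is $\alpha^*$. The same holds with $V$ replaced by $\mathrm{FIX}$, or by the optimal reward of an online policy that knows the budget and the distribution.*

*Proof.* Run ETE with $\epsilon=T^{-1/10}$ and a grid $A_T$ of $\lceil T^{1/10}\rceil+1$ equally spaced prices from $c$ to $1$. The additive loss is $O(T^{3/5})$.

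For a fixed market, each seller's payment and reward rates are right-continuous in the price. Take any finitely supported feasible allocation, round its nonzero prices up to $A_T$, and scale it down to restore feasibility. As $T\to\infty$, this loses a vanishing fraction of its reward. Hence $V_{A_T}(bT)/T$ tends to $V(bT)/T$, which is a positive constant. This proves that $\alpha^*$ is attained against $V$.

For $\alpha\in(\alpha^*,1]$, some $b_j$ in Theorem 2 works for infinitely many $T$. Since $\mathrm{FIX}(B)\le\Delta B$, we get $\liminf G(b_jT)/\mathrm{FIX}(b_jT)<\alpha$. All three benchmarks lie between $\mathrm{FIX}$ and $V$, so the result holds for each. $\square$

### Extension to the Offline Optimum

The benchmark of Liu et al. can select items by their hidden values and pay only their costs. Define

$$Q=\min_{k\in\{1,2,\dots\}}\big(k+\rho\,c^{-1/k}\big).$$

**Theorem 4.** *Fix $n\ge1$, $c<1$ and $\rho\ge1$.*

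*(a) Some budget-oblivious policy satisfies $G(B)\ge\mathrm{OPT}(B)/Q-2n\Delta$ for every stationary market and all $B,T$.*

*(b) For every $\alpha>12/Q$, there is a stationary market on which, for all large $T$, every online budget-oblivious policy has $\alpha$-regret $\Omega(B)$ against $\mathrm{OPT}$ for some $B=\Theta(T)$.*

*Proof.* For a given $k$, write $r=c^{-1/k}$ and $p_j=cr^j$.

(a) Let $k$ attain $Q$, and put $H=\lfloor T/k\rfloor$. For $j=1,\dots,k$, offer $p_j$ to every seller for $H$ slots. Let $g_j$ be the reward rate of this offer, with $g_0=0$.

Splitting the offline solution at cost $p_j$ gives

$$\mathrm{OPT}(B)\le Tg_j+\frac{\rho B}{p_j}\,\mathbb I\{j<k\}\qquad(0\le j\le k).\tag{8}$$

For $j=0$, this uses that all costs are at least $p_0$.

Let $I\in\{0,\dots,k\}$ be the number of completed blocks. By (1), $G(B)\ge H\,\mathbb Eg_I$. Therefore $T\,\mathbb Eg_I\le kG(B)+kn\rho$.

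If $I<k$, the policy has paid more than $B-n$ at prices at most $rp_I$, so its reward is at least $(B-n)/(rp_I)$. Therefore

$$\mathbb E\Big[\frac{\rho B}{p_I}\,\mathbb I\{I<k\}\Big]\le\rho r\,G(B)+n\Delta.$$

Both sides of (8) are deterministic, so we may average it over the law of $I$. This gives $\mathrm{OPT}(B)\le Q\,G(B)+kn\rho+n\Delta$. Dividing by $Q\ge k$ proves (a).

(b) Let $\ell$ be the least positive integer with $\ell\ge\rho c^{-1/\ell}$. Then $\ell\ge2$ and $Q\le2\ell$. Take $k=\ell-1$, so that $\rho r>k\ge\ell/2$.

Items are independent. An item has cost $p_j$, $0\le j\le k$, with probability $\pi_j$, where $\pi_{j-1}=\eta\pi_j$ and $\eta\le1/2$. Independently of its cost, its value is $\rho$ with probability $1/\rho$ and is $1$ otherwise.

Put $a_j=nT\pi_j$ and $B_j=a_jp_j/\rho$. Buying the items of cost $p_j$ and value $\rho$ shows that $\mathrm{OPT}(B_j)\ge(1-o(1))a_j$.

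Define $\tau_j$ as in Theorem 2, and choose $j$ with $\tau_j\le1/\ell$. We apply the same three-part split to the number of purchases. In expectation, the policy buys at most $2\eta a_j$ cheaper items, $(\eta+\tau_j+o(1))a_j$ items of cost $p_j$, and $B_j/(rp_j)\le2a_j/\ell$ costlier items.

The value of an item is independent of whether an online policy buys it, and its mean is at most $2$. Thus

$$G(B_j)\le(6/\ell+6\eta+o(1))\,a_j.$$

Since $6/\ell\le12/Q<\alpha$, a small enough $\eta$ proves (b). $\square$

For fixed $c$, we have $Q/\rho\to1$ as $\rho\to\infty$. So part (a) attains the factor $\alpha_0$ on stationary markets once $\rho$ is large enough. With equal values, $\alpha_0$ is never attainable.

**Theorem 5.** *Let $n=\rho=1$, $c<1$ and $\alpha=1/(2-c)$. There is a stationary market on which, for all large $T$, every online budget-oblivious policy has $\alpha$-regret $\Omega(B)$ against $\mathrm{OPT}$ for some $B=\Theta(T)$.*

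*Proof.* Note that $c<\alpha<1$ and $(1-c)/(1-\alpha)=1/\alpha$. For $0<\eta<1-\alpha$, let the cost distribution function be $F(p)=\eta/(1-p)$ on $[c,\alpha]$, with all remaining mass at $1$. Then $(1-p)F(p)\le\eta$ for every offer $p$.

Consider the budgets $B_1=T$ and

$$B_0=T\int_{[c,\alpha]}p\,dF(p)=T\big(\alpha F(\alpha)-\eta\ln(1/\alpha)\big),$$

where we integrated by parts. We have $\mathrm{OPT}(B_1)=T$. Buying the items of cost at most $\alpha$ gives $\mathrm{OPT}(B_0)\ge TF(\alpha)-o(T)$.

Let $\tau=\mathbb E\sigma(B_0)/T$. Expected reward exceeds expected payment by at most $\eta$ per slot, so (1) gives $G(B_0)\le B_0+\eta\tau T$. Hence

$$\alpha\,\mathrm{OPT}(B_0)-G(B_0)\ge\eta T\big(\ln(1/\alpha)-\tau\big)-o(T).$$

At most $B_0/c$ items are bought by slot $\sigma(B_0)$, and at most one is bought in each later slot. Since $B_0\le\eta T/(1-\alpha)$,

$$\alpha\,\mathrm{OPT}(B_1)-G(B_1)\ge T\Big(\tau-(1-\alpha)-\frac{\eta}{c(1-\alpha)}\Big).$$

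The two expressions in parentheses sum to $\ln(1/\alpha)-(1-\alpha)-\eta/(c(1-\alpha))$. This is a positive constant for small $\eta$, so one of the two regrets is $\Omega(T)$. $\square$

By averaging, each such policy also has linear regret on some fixed cost sequence. Theorem 5 therefore contradicts the $O(\sqrt B\ln^2B)$ bound stated for Doubling-GAP in the non-stochastic model, and no other budget-oblivious policy can meet that bound.

## 5 Values of the Ratios

**Proposition 1.** *We have $R(\Delta)=2-1/\Delta$ if and only if $\Delta\le3+2\sqrt2$. As $\Delta\to\infty$, $R(\Delta)\sim\ln\Delta/\ln\ln\Delta$. With $L=\ln(1/c)$, we have $Q=\Theta(\rho+L/\ln(2+L/\rho))$.*

*Proof.* We have $R_1=2-1/\Delta$. With $r=\Delta^{1/k}$, the condition $R_k\le R_1$ reads

$$\frac1{r-1}-\frac1{r^k-1}\ge1-\frac1k.$$

For $k=2$, it is equivalent to $r\le1+\sqrt2$. For $k\ge3$ and $\Delta\le3+2\sqrt2$, it follows from $r<2$ and $r^k-1\ge k(r-1)$.

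Next, let $D=\ln\Delta$ be large. Taking $k=\lfloor D/\ln D\rfloor$ gives $r\ge D$, and so $R\ge(1-o(1))D/\ln D$. Conversely, $R_k\le1+\min\{k,r\}$ for every $k$. Either $r\le D/\ln D$, or $k=D/\ln r\le D/(\ln D-\ln\ln D)$.

Finally, let $y=2+L/\rho$. Taking $k=\lceil2L/\ln y\rceil$ gives $Q\le k+\rho\sqrt y=O(\rho+L/\ln y)$. Conversely, $Q\ge\rho$, and every $k\le L/\ln y$ has $\rho c^{-1/k}\ge\rho y\ge L$. $\square$

The table evaluates the formula. The cost and value ranges in the experiments of Liu et al. correspond to $\Delta=100$.

| $\Delta$ | $2$ | $10$ | $100$ | $10^3$ | $10^6$ |
|---|---|---|---|---|---|
| Maximizing $k$ | 1 | 2 | 3 | 3 | 5 |
| $R(\Delta)$ | 1.500 | 2.039 | 2.645 | 3.250 | 4.740 |

## 6 Conclusion

In stationary procurement markets with a known horizon, not knowing the budget costs exactly the factor $R(\Delta)$ in the asymptotic worst case. Foresight does not reduce this factor, and semi-bandit learning does not increase it. Against the offline optimum, we determined the optimal factor within a constant of $12$, and showed that the factor stated for Doubling-GAP is unattainable with equal values.

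Two questions remain open. One is the exact constant against the offline optimum. The other is whether, on a finite price set, the regret at $\alpha=\alpha^*$ can be made $o(B)$ uniformly in the horizon.
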